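# Error Tails of Quantum Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which error tails a quantum Monte Carlo (QMC) estimator can have, and how many calls to the quantum reward oracle they cost. We show that the leading term of the optimal cost of a tail bound $2e^{-\omega(t)}$ is the value of an optimal stopping problem for the Cauchy process. This value lies between $1/\pi$ and $1/2$ times $\int_0^\infty\omega(t)t^{-2}dt$. In particular, exponential tails of scale $\epsilon$ cost $(1+o(1))\log(1/\epsilon)/(\pi\epsilon)$ queries. We also prove that an $\epsilon$-subgaussian error costs $(\kappa+o(1))/\epsilon^2$ queries in expectation, where $\kappa\in(3/20,3/16]$ is given by a variational formula. Hence the subgaussian error assumption used in quantum Bayesian optimization is incompatible with a quadratic speedup. Under it, the speedup over classical sampling is less than $5/3$.

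## 1 INTRODUCTION

Quantum bandit algorithms [Wan et al., 2023] owe their advantage to QMC [Brassard et al., 2002, Montanaro, 2015]. It estimates a mean reward to accuracy $\epsilon$, with probability $1-\delta$, using $O(\epsilon^{-1}\log(1/\delta))$ queries. This guarantee concerns one confidence level, whereas the concentration inequalities of bandit theory use the whole tail of the error.

Dai et al. [2023] treated the QMC error as $\epsilon$-subgaussian. Hikima et al. [2024, Assumption 6.1] identified this as an unproved assumption, doubted it because it forces unbiasedness, and analyzed quantum kernelized bandits without it. Their discussion raises a question about all quantum estimators: **what does a prescribed error tail cost?**

Table 1: Query cost of guarantees on the error $\zeta$. Bounds involving $t$ hold for all $t\ge\epsilon$ simultaneously. See Sec. 5.1 for the precise guarantees and regimes.

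| Reference | Bound on $\Pr(\lvert\zeta\rvert\ge t)$ | Queries |
|---|---|---|
| Montanaro [2015] | $\delta$ | $O(\epsilon^{-1}\log(1/\delta))$ |
| Liu et al. [2026a] | $\delta(\epsilon/t)^{\frac12\log(1/\delta)}$ | $O(\epsilon^{-1}\log(1/\delta))$ |
| Corollary 5.4 | $\max\{2e^{-t^2/2\epsilon^2},\delta\}$ | $\sim\sqrt{2\log(1/\delta)}/(\pi\epsilon)$ |
| | $2e^{-(t/\epsilon)^a}$, $0<a<1$ | $\Theta(1/\epsilon)$ |
| | $2e^{-t/\epsilon}$ | $\sim\log(1/\epsilon)/(\pi\epsilon)$ |
| | $2e^{-(t/\epsilon)^a}$, $1<a\le2$ | $\Theta(\epsilon^{-a})$ |
| Theorem 5.5 | $\zeta$ is $\epsilon$-subgaussian | $\sim\kappa/\epsilon^2$ |

**Contributions.** Theorem 5.3 determines the cost of an arbitrary tail, including the leading constant, up to an explicit remainder. For fully Gaussian tails this remainder is not negligible, and Theorem 5.5 treats subgaussian errors separately. The lower bounds allow adaptivity, quantum memory and a random number of queries. All proofs are in the Appendix.

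**Comparison to Quantum Kernelized Bandits [Hikima et al., 2024].** **(i) The assumption is false.** No estimator with the query cost of QMC satisfies it when $\log(1/\delta)=o(1/\epsilon)$. **(ii) The obstruction is the tail.** Even biased estimators cannot have exponential tails at cost $O(1/\epsilon)$. **(iii) Designing the tail reduces regret.** A suitable estimator replaces the factor $\log(M/\delta)$ in their regret bound by $1+\log(1/\delta)/\sqrt M$, where $M$ bounds the number of stages.

## 2 PRELIMINARIES

### 2.1 REWARD ORACLES AND PHASE MEASUREMENTS

A *reward oracle* is a unitary $\mathcal O$ with mean $\mu=\|\Pi\mathcal O|0\rangle\|^2$, where $\Pi$ projects onto the states whose last qubit is $1$. The oracles of Hikima et al. [2024, Eq. (1)] are those for which $\mathcal O|0\rangle$ has nonnegative amplitudes.

Put $m(\theta)=(1-\cos\theta)/2$, which is $1/2$-Lipschitz. Let $R_\theta$ be the real rotation of the last qubit sending $|0\rangle$ to $\cos(\theta/2)|0\rangle+\sin(\theta/2)|1\rangle$. It has mean $m(\theta)$, and nonnegative amplitudes when $\theta\in[0,\pi]$.

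The Grover operator is $G=SS'$, where $S=\mathcal O(2|0\rangle\langle0|-I)\mathcal O^\dagger$ and $S'=I-2\Pi$. The state $\mathcal O|0\rangle$ is a superposition of eigenvectors of $G$ whose eigenvalues $e^{i\Theta}$ satisfy $m(\Theta)=\mu$ [Brassard et al., 2002]. If we act on this register only by controlled powers of $G$, we may regard $\Theta$ as drawn once at the start.

A *window of bandwidth $b$* is a unit vector $f\in L^2(\mathbb R)$ whose Fourier transform is supported in $[-b/2,b/2]$. The following is phase estimation with a window [Imai and Hayashi, 2009] and a random offset [van Apeldoorn et al., 2023].

**Lemma 2.1.** *For every window $f$ of bandwidth $b$, there is a measurement using at most $b+2$ queries that preserves the eigenvector and returns $\Theta-\xi \bmod 2\pi$, where $\xi$ has density $|f|^2$.*

### 2.2 THE CAUCHY PROCESS

Let $(X_t)$ be the Lévy process with $\mathbb Ee^{iuX_t}=e^{-t|u|}$, so that $X_t$ has density $t/(\pi(x^2+t^2))$. Write $P_tg(x)=\mathbb Eg(x+X_t)$. For bounded continuous $g$, this is the bounded harmonic extension of $g$, evaluated at $x+it$. Throughout, $\tau$ is a stopping time of $X$ with finite mean.

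A continuous $g:\mathbb R\to[0,\infty]$ has *drift at most $v$* if $P_tg\le g+vt$ for all $t>0$.

**Lemma 2.2.**

1. *If $g$ has drift at most $v$, then $\mathbb Eg(x+X_\tau)\le g(x)+v\,\mathbb E\tau$.*
2. *The function $g_r(x)=1-\sqrt{(1-x^2/r^2)_+}$ has drift at most $1/r$.*
3. *Let $Q\ge0$ be bounded and Lipschitz, and let $v\ge0$. Define the value function $h(x)=\sup_\tau\mathbb E[Q(x+X_\tau)-v\tau]$, over $\tau$ taking finitely many dyadic values. Then $h\ge Q$ is bounded, obeys the same Lipschitz bound, and has drift at most $v$. If $Q$ is a nondecreasing function of $|x|$, so is $h$.*

## 3 PROBLEM FORMULATION

An *estimator* draws a random seed and interleaves queries with oracle-independent operations and measurements having finitely many outcomes. A query applies $\mathcal O$, $\mathcal O^\dagger$ or a controlled version. Our upper bounds need no controlled queries. The estimator halts almost surely, after $N$ queries, and outputs $\hat\mu\in\mathbb R$. Its *error* is $\zeta=\hat\mu-\mu$ and its *cost* is $\sup_{\mathcal O}\mathbb EN$.

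**Definition 3.1.** A *profile* is a bounded nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with
$$J(\omega):=\int_0^\infty\frac{\omega(t)}{t^2}\,dt<\infty.$$
Let $N(\omega)$ be the infimal cost of estimators satisfying $\Pr(|\zeta|\ge t)\le2e^{-\omega(t)}$ for all $t$ and all oracles. Let $N_{\rm sg}(\epsilon)$ be the infimal cost of estimators satisfying $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2\epsilon^2/2}$ for all real $\lambda$ and all oracles.

Boundedness of $\omega$ is harmless, since clipping $\hat\mu$ to $[0,1]$ gives $|\zeta|\le1$. Our answers involve
$$V(\omega)=\sup_\tau\frac{\mathbb E\,\omega(|X_\tau|/2)}{\mathbb E\tau},\qquad
\kappa=\sup_{\theta,\tau}\frac{\mathbb E\,(m(\theta+X_\tau)-m(\theta))^2}{2\,\mathbb E\tau},$$
where $\mathbb E\tau>0$. The functional $V$ is monotone and subadditive. Self-similarity of $X$ gives $V(\omega(c\,\cdot))=cV(\omega)$.

## 4 PROPOSED ESTIMATORS

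### 4.1 AN ESTIMATOR WITH A PRESCRIBED TAIL

A bound on the stopping problem yields a window with almost the same bandwidth.

**Proposition 4.1.** *Let $v>0$, $K\ge1$ and $\alpha\in(0,1)$. Let $Q\ge0$ be bounded and $Kv$-Lipschitz, with $\mathbb EQ(X_\tau)\le v\,\mathbb E\tau$ for all $\tau$. Then some window $f$ of bandwidth $(1+\alpha)v$ satisfies*
$$\int(1+v^2x^2)\,e^{Q(x)}|f(x)|^2dx\le C(\alpha,K).$$

Taking $Q=0$ gives the *plain window of rate $v$*. It costs at most $2v+2$ queries and has $\mathbb E\xi^2\le C/v^2$.

For a general profile, we make one phase measurement $z$ with a suitable window and output $m(z)$.

**Proposition 4.2.** *Let $\omega$ be a profile, let $v\ge V(\omega)$ be positive, and let $\alpha\in(0,1)$. Some estimator always uses at most $(1+\alpha)^2v+3$ queries and satisfies*
$$\mathbb E\big[(1+v^2\zeta^2)e^{\omega(|\zeta|)}\big]\le C_\alpha,$$
*where $C_\alpha$ depends only on $\alpha$.*

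### 4.2 A SUBGAUSSIAN ESTIMATOR

For errors of constant size, the curvature of $m$ matters. We therefore guess the phase and test the guess with a window designed for it. Put $v=\kappa/\epsilon^2$, $\gamma=\epsilon^{3/2}$ and
$$Q_z(x)=\frac{(m(z+x)-m(z))^2}{2\epsilon^2}.$$

**Algorithm 1** SubgaussianQMC

**Inputs:** scale $\epsilon$ and slack $\alpha\in(0,1)$. All phase measurements act on the same register.

1. Measure the phase with the plain window of rate $\alpha v$. Round the result to a point $z$ of a finite grid of mesh at most $\gamma$.
2. Measure the phase with the window given by Proposition 4.1 for $Q_z$, obtaining $z'$.
3. If $z'$ is within $3\gamma$ of $z$ modulo $2\pi$, set $Y=m(z)$. Otherwise let $Y$ be the mean of $\lceil1/(4\epsilon^2)\rceil$ fresh classical samples.
4. With probability $1-\epsilon^{1/4}$, output $Y$. Otherwise make a third phase measurement $z''$ and output $Y-\epsilon^{-1/4}\tilde b(z'')$.

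The third window and the bias correction $\tilde b$ are specified in Appendix A.9.

## 5 QUERY ANALYSIS

### 5.1 MAIN RESULTS

A *history* $H$ consists of the seed and all outcomes of a halting run. Let $N_H$ be its number of queries and $p_H(\theta)$ its probability under $R_\theta$, given the seed. Integrals over histories use the law of the seed and counting measure on outcomes. Define
$$D(\theta,\theta')=\int\Big[p_H(\theta)\log\frac{p_H(\theta)}{p_H(\theta')}-p_H(\theta)+p_H(\theta')\Big]dH\ \ge0.$$
This is the Kullback–Leibler divergence when both runs halt almost surely.

**Proposition 5.1.** *If $p(\theta)=\sum_{|j|\le2n}c_je^{ij\theta/2}$ takes values in $[0,1]$, then $-\log p$ has drift at most $n$. Consequently, if an estimator halts almost surely under $R_\theta$, then*
$$\mathbb E\,D(\theta,\theta+X_\tau)\le\mathbb E_\theta[N]\;\mathbb E\tau.\tag{1}$$

The next proposition evaluates the two stopping problems.

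**Proposition 5.2.**

1. *$J(\omega)/\pi\le V(\omega)\le J(\omega)/2$.*
2. *The lower bound is attained if $u\mapsto\omega(\sqrt u)$ is concave. The upper bound is attained if $\omega(t)=L\mathbf 1\{t\ge\epsilon\}$.*
3. *$3/20<\kappa\le3/16$.*

**Theorem 5.3 (Cost of a Tail).** *For each $\alpha\in(0,1)$ there is $C_\alpha$ such that every profile $\omega$, with $L=\sup\omega$, satisfies*
$$(1-\alpha)V(\omega)-C_\alpha\big(L+J(\omega\wedge1)\big)\le N(\omega)\le(1+\alpha)V(\omega)+C_\alpha\big(1+J(\omega\wedge1)\big).$$
*The upper bound holds with a deterministic query budget. The lower bound holds even if the tail is required only for oracles with nonnegative amplitudes.*

To interpret this, let $r_u=\inf\{t:\omega(t)>u\}$, the confidence radius promised at level $2e^{-u}$. Then
$$J(\omega)=\int_0^L\frac{du}{r_u}.\tag{2}$$
The classical empirical mean needs only $\lceil\sup_u u/(2r_u^2)\rceil$ samples, so it pays for the hardest confidence level. A quantum estimator pays for all levels additively.

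**Corollary 5.4.** *The following are optimal costs as $\epsilon\to0$.*

1. *The guarantee $\Pr(|\zeta|\ge\epsilon)\le\delta$ costs $(1+o(1))\log(1/\delta)/(2\epsilon)$ if $\delta\to0$.*
2. *The tail $\max\{2e^{-t^2/2\epsilon^2},\delta\}$ costs $(1+o(1))\sqrt{2\log(1/\delta)}/(\pi\epsilon)$ if $\delta\to0$ and $\epsilon^2\log(1/\delta)\to0$.*
3. *For fixed $a$, the tail $2e^{-(t/\epsilon)^a}$ costs $\Theta(1/\epsilon)$ if $0<a<1$, $(1+o(1))\log(1/\epsilon)/(\pi\epsilon)$ if $a=1$, and $\Theta(\epsilon^{-a})$ if $1<a\le2$.*
4. *Let $w$ be nondecreasing and vanish near $0$. The tail $2e^{-w(t/\epsilon)}$ costs $O(1/\epsilon)$ if and only if $\int_1^\infty w(u)u^{-2}du<\infty$.*

**Theorem 5.5 (Cost of Subgaussian Errors).** *We have $N_{\rm sg}(\epsilon)\ge\kappa/\epsilon^2$ for all $\epsilon>0$, and*
$$\lim_{\epsilon\to0}\epsilon^2N_{\rm sg}(\epsilon)=\kappa.$$
*If the guarantee is required only for oracles with nonnegative amplitudes, the cost is still at least $1/(20\epsilon^2)$.*

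The corresponding classical constant is $1/4$, so the optimal asymptotic speedup $1/(4\kappa)$ lies in $[4/3,5/3)$.

We also record a consequence for the algorithm QMCKernelUCB of Hikima et al. [2024]. There the kernel is bounded and the reward function has RKHS norm at most $S$. Stage $s$ plays a maximizer $x_s$ of $\tilde\mu_{s-1}+\beta\tilde\sigma_{s-1}$ and estimates its mean to accuracy $\eta\epsilon_s$, where $\epsilon_s=\tilde\sigma_{s-1}(x_s)$. The functions $\tilde\mu_s,\tilde\sigma_s$ are the estimate and width of kernel ridge regression with weights $\epsilon_i^{-2}$ and regularizer $\rho$.

**Corollary 5.6.** *Let $\eta\le1$, and let $M$ bound the number of stages whenever each completed stage lasts at least $1/(\eta\epsilon_s)$ rounds. With $\beta=\sqrt\rho S+\eta\sqrt M$ and suitable estimators from Proposition 4.2, with probability at least $1-\delta$ the cumulative regret is*
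$$O\Big(M(\eta^{-1}+\sqrt M)\big(1+\log(1/\delta)/\sqrt M\big)\Big).$$

With the parameters of their Proposition 5.3, this is $O(M^{3/2}+M\log(1/\delta))$ in place of $O(M^{3/2}\log(M/\delta))$. We do not claim that this regret is optimal.

### 5.2 SKETCH OF THE PROOF

The event "the output is near $y$" must become unlikely as the mean moves away from $y$. Its negative log-probability therefore dominates the profile. By Proposition 5.1, the drift of this function is at most the number of queries. Optional stopping gives the lower bound.

Conversely, the value function of the stopping problem dominates the profile and has drift at most $V(\omega)$. The drift bound makes it the restriction of a superharmonic function on $\mathbb C$. Hörmander's theorem turns this function into a window, and Lemma 2.1 turns the window into a measurement.

## 6 LITERATURE OVERVIEW

### 6.1 BIAS AND TAILS OF THE QMC ESTIMATOR

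Bias alone is not an obstacle. Van Apeldoorn et al. [2023] give an unbiased estimator of $e^{i\Theta}$ with variance $O(1/n^2)$ from $n$ queries, and its real part gives one for $\mu$. Liu et al. [2026b] adapt their methods to obtain small bias with a guarantee at one confidence level. Liu et al. [2026a] prove the polynomial tail in Table 1. At the same order of cost, Theorem 5.3 improves that tail to $\delta^{(t/\epsilon)^a}$ for any fixed $a\in(0,1)$.

Chen et al. [2025] use Gaussian windows to obtain approximately Gaussian errors. The "sub-Gaussian" estimator of Hamoudi [2021] takes $\delta$ as an input, so it is consistent with Theorem 5.5. Devroye et al. [2016] study the distinction between one and many confidence levels for classical heavy-tailed data.

### 6.2 RELATED WORK

The polynomial method [Beals et al., 2001] gives the $\Omega(1/\epsilon)$ bound at constant confidence [Nayak and Wu, 1999] and the additional factor $\log(1/\delta)$ at one level [Mande and de Wolf, 2023]. Liu et al. [2026a] and Hu et al. [2026] extend such bounds to bandits. Imai and Hayashi [2009] optimize a single tail probability of phase estimation, so item 1 of Corollary 5.4 is included mainly for comparison.

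The integral $J$ is classical in harmonic analysis. It governs the decay of band-limited functions [Ingham, 1934, Beurling and Malliavin, 1962]. It also enters the characterization, up to constant factors, of the degree of fast decreasing polynomials [Ivanov and Totik, 1990], which is the closest analytic precedent.

Our window construction follows the superharmonic majorant method of Koosis [1992] and the $\bar\partial$ approach to multipliers that Cohen [2025] attributes to Bourgain. Algorithm 1 borrows guessing and confirming from Yamamoto and Itoh [1979], and rare randomized corrections from Rhee and Glynn [2015]. To our knowledge, the query complexity results in Theorems 5.3 and 5.5 are new.

## 7 CONCLUSION

We characterized the error tails available to quantum mean estimation and settled the subgaussian error assumption. Our results count queries and do not bound the gates needed to prepare the windows. We have no closed form for $\kappa$, and we do not know whether a deterministic budget attains it.

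# APPENDIX

## A PROOFS

### A.1 PROOF OF LEMMA 2.1

The Fourier transform of $|f|^2$ is supported in $[-b,b]$. Hence $\xi\bmod2\pi$ has a density $w$ that is a trigonometric polynomial of degree at most $2d$, where $d=\lceil b/2\rceil$. By the Fejér–Riesz theorem,
$$w(x)=\frac1{2\pi}\Big|\sum_{|j|\le d}a_je^{ijx}\Big|^2,\qquad\sum_j|a_j|^2=1.$$
Prepare $\sum_ja_j|j\rangle$ and apply $G^j$ controlled on $j$. Draw $u$ uniformly from $[0,2\pi)$. Measure in the basis $(2d+1)^{-1/2}\sum_je^{ijz}|j\rangle$, indexed by $z\in u+\frac{2\pi}{2d+1}\mathbb Z$ modulo $2\pi$. The outcome has density $w(\Theta-z)$.

Each $G^j$ with $|j|\le d$ is a subword of $S'(SS')^d$. A controlled $S$ costs two ordinary queries, because only its middle reflection needs a control. The total is $2d\le b+2$. ∎

### A.2 PROOF OF LEMMA 2.2

*Item 1.* If $g(x)<\infty$, then $g(x+X_t)-vt$ is a supermartingale. Apply optional stopping at $\min\{k,2^{-k}\lceil2^k\tau\rceil\}$ and let $k\to\infty$, using right-continuity and Fatou's lemma.

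*Item 2.* By scaling, take $r=1$. The bounded harmonic extension of $\sqrt{(1-x^2)_+}$ at $z=x+it$ is $\operatorname{Re}\sqrt{1-z^2}-t$. The claim follows from
$$\operatorname{Re}\sqrt{1-z^2}\ge\sqrt{(\operatorname{Re}(1-z^2))_+}\ge\sqrt{(1-x^2)_+}.$$

*Item 3.* For $s=2^{-k}$, put $h_{k,0}=Q$ and $h_{k,j+1}=\max\{Q,P_sh_{k,j}-vs\}$. By backward induction, $h_{k,j}$ is the optimal value over $\tau\in\{0,s,\dots,js\}$. It increases in $j$ to a function $h_k$, and $h_k\uparrow h$. We have $P_th_k\le h_k+vt$ for multiples $t$ of $s$. Thus $P_th\le h+vt$ for dyadic $t$, and for all $t$ by continuity.

The recursion preserves the Lipschitz bound and the bound $\sup Q$. It also preserves being a nondecreasing function of $|x|$. Indeed, such a function is almost everywhere a constant plus a positive mixture of indicators $\mathbf 1\{|x|\ge r\}$, and $\Pr(|x+X_s|\ge r)$ is nondecreasing in $|x|$. ∎

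### A.3 PROOF OF PROPOSITION 4.1

By scaling, take $v=1$. Constants below depend only on $\alpha$ and $K$. The value function $h$ of $Q$ has $h(0)=0$, so $0\le Q(x)\le h(x)\le K|x|$. Define the continuous function
$$U(x+iy)=|y|-P_{|y|}h(x).$$
Since $P_{y+t}h\le P_yh+t$, it is nondecreasing in $|y|$.

For $s>0$, the function $U(x+i(|y|+s))$ is harmonic off the real axis. Its normal derivative has the nonnegative jump $2\partial_yU(x+is)$ across the axis, so it is subharmonic. Letting $s\to0$ shows that $U$ is subharmonic on $\mathbb C$. Moreover,
$$-K|x|\le U(x+iy)\le|y|.\tag{3}$$
We have $h(x)-h(x+s)\le K\min\{|s|,|x|\}$ and $\mathbb E\min\{|X_1|,|x|\}\le1+\log(1+|x|)$. Hence
$$U(x+iy)\le-h(x)+1+K+K\log(1+|x|)\qquad(|y|\le1).\tag{4}$$

We use Hörmander [1990, Theorem 4.4.2]: *if $U$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-U}<\infty$, then $\bar\partial w=g$ has a locally square-integrable solution with $\int|w|^2e^{-U}(1+|z|^2)^{-2}\le\int|g|^2e^{-U}$.*

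Let $\chi$ be a fixed smooth function, supported in the unit disc and equal to $1$ near $0$. Take $g=\bar\partial\chi/z$ and $F=\chi-zw$. Then $F$ is entire, and $F(0)=1$ because $w$ is holomorphic near $0$. By (3),
$$\int|F|^2e^{-U}(1+|z|^2)^{-3}\le C.$$
The mean value inequality on discs of radius $1$, with (3), (4) and the Lipschitz bound on $h$, gives
$$|F(z)|^2\le C(1+|z|)^6e^{|\operatorname{Im}z|},\qquad |F(x)|^2\le C(1+|x|)^{K+6}e^{-h(x)}.$$

Put $k=\lceil K/2\rceil+5$ and $f_0(z)=F(z)\operatorname{sinc}^k(\alpha z/(2k))$, where $\operatorname{sinc}z=\sin z/z$. Then $f_0$ has exponential type at most $(1+\alpha)/2$, and
$$|f_0(x)|^2\le C(1+|x|)^{-4}e^{-Q(x)}.$$
By the Paley–Wiener theorem, its Fourier transform has the required support. Fourier inversion and Cauchy–Schwarz give $1=|f_0(0)|^2\le\frac{1+\alpha}{2\pi}\|f_0\|_2^2$. Take $f=f_0/\|f_0\|_2$. ∎

### A.4 PROOF OF PROPOSITION 5.1

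The case $p\equiv0$ is trivial. Otherwise, factor $p$ as a Laurent polynomial in $e^{i\theta/2}$ and reflect roots in the unit circle where needed. For real $\theta$ this gives
$$p(\theta)=c\prod_{k=1}^{4n}|1-b_ke^{i\theta/2}|,\qquad c>0,\quad|b_k|\le1.$$
Expanding the logarithm, and passing to the limit when $|b|=1$, yields
$$P_t\log|1-be^{i\theta/2}|=\log|1-be^{-t/2}e^{i\theta/2}|.$$
For $|w|\le1$ and $0<r\le1$,
$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0.$$
Thus $P_t$ lowers the logarithm of each factor by at most $t/4$, which proves the first claim.

The entries of a query to $R_\theta$ are linear combinations of $1$ and $e^{\pm i\theta/2}$. Hence $p_H$ has the stated form with $n=N_H$. When $p_H(\theta)>0$, Lemma 2.2 gives
$$\mathbb E\log\frac{p_H(\theta)}{p_H(\theta+X_\tau)}\le N_H\,\mathbb E\tau.$$
The integrand defining $D$ is nonnegative, so Tonelli's theorem applies. Since $\int p_H(\theta)dH=1$ and $\int p_H(\theta')dH\le1$, we obtain (1). ∎

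### A.5 PROOF OF PROPOSITION 5.2

*Item 1.* Put $Q(x)=\omega(|x|/2)$. As $t\downarrow0$,
$$\frac{\mathbb EQ(X_t)}t=\frac1\pi\int\frac{Q(x)}{x^2+t^2}\,dx\ \uparrow\ \frac{J(\omega)}\pi.\tag{5}$$
Lemma 2.2 applied to $g_{2r}$ gives $\Pr(|X_\tau|\ge2r)\le\mathbb E\tau/(2r)$. Integrating over the levels of $\omega$ and using (2) gives the upper bound.

*Item 2.* Concavity and $\omega(0)=0$ imply $Q(x+s)+Q(x-s)\le2Q(x)+2Q(s)$. By symmetry of $X_t$ and (5), $Q$ has drift at most $J(\omega)/\pi$, and Lemma 2.2 applies. For the step profile, use the exit time from $(-2\epsilon,2\epsilon)$, whose mean is $2\epsilon$ [Getoor, 1961].

*Item 3.* Let $q(x)=(\cos x-c)^2$ with $|c|\le1$. Since $P_t\cos(kx)=e^{-kt}\cos(kx)$,
$$\tfrac d{dt}P_tq=P_t\big(1-2\cos^2x+2c\cos x\big)\le3/2.$$
Taking $c=\cos\theta$ in Lemma 2.2 gives $\kappa\le3/16$.

For the lower bound, take $\theta=0$ and $\tau=\inf\{t:\cos X_t\le0\}$. Realize $X$ as the trace of a planar Brownian motion $B$ on the real axis [Spitzer, 1958]. Its clock is the local time $\ell$ for which $|\operatorname{Im}B|-\ell$ is a martingale. Then $X_\tau$ and $\tau$ are the values of $B$ and $\ell$ when $\cos B$ first hits $[-1,0]$.

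Define $\Psi(u)$ off $[-1,0]$ by $\Psi+1/\Psi=4u+2$ and $|\Psi|<1$, and put $r=\Psi(1)=3-2\sqrt2$. Let $W=2\cos X_\tau+1$. Optional stopping for $\operatorname{Re}\Psi(\cos B)$ and $\operatorname{Re}[\Psi(\cos B)^2]$ gives $\mathbb EW=r$ and $\mathbb E[2W^2-1]=r^2$. Therefore
$$\mathbb E(1-\cos X_\tau)^2=\mathbb E(3-W)^2/4=3/\sqrt2.$$
The function $-\log|\Psi(\cos z)|-|\operatorname{Im}z|$ is bounded, and its first term is harmonic off the target set. Optional stopping gives $\mathbb E\tau=\log(1/r)$. Thus
$$\kappa\ge\frac{3}{8\sqrt2\,\log(3+2\sqrt2)}>0.1504.\qquad∎$$

### A.6 PROOF OF PROPOSITION 4.2

Define the smoothed profile
$$\tilde\omega(t)=\frac1{\alpha t}\int_t^{(1+\alpha)t}\omega(s)\,ds,\qquad\text{so that}\qquad\omega(t)\le\tilde\omega(t)\le\omega((1+\alpha)t).\tag{6}$$
It is nondecreasing. Since $\omega(t)\le tJ(\omega)$, differentiation shows that it is $4J(\omega)/\alpha$-Lipschitz.

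By Proposition 5.2, $Q(x)=\tilde\omega(|x|/2)$ is $2\pi v/\alpha$-Lipschitz. By (6), $\mathbb EQ(X_\tau)\le(1+\alpha)v\,\mathbb E\tau$. Proposition 4.1 supplies a window of bandwidth $(1+\alpha)^2v$. Prepare $\mathcal O|0\rangle$ with one query, apply Lemma 2.1, and output $m(\Theta-\xi)$. The claim follows from $|\zeta|\le|\xi|/2$. ∎

### A.7 PROOF OF THEOREM 5.3

It suffices to prove both bounds with a fixed power of $1+\alpha$ as the multiplicative loss.

*Upper bound.* Let $C_\alpha\ge1$ be as in Proposition 4.2, and set $\omega'=\omega+2(\log C_\alpha)(\omega\wedge1)$. Then
$$V(\omega')\le V(\omega)+(\log C_\alpha)J(\omega\wedge1).$$
Apply that proposition to $\omega'$ with $v=V(\omega')+1$. If $\omega(t)\ge1/2$, Markov's inequality gives $\Pr(|\zeta|\ge t)\le C_\alpha e^{-\omega'(t)}\le e^{-\omega(t)}$. Otherwise $2e^{-\omega(t)}>1$.

*Lower bound.* Take an estimator with tail $2e^{-\omega}$ and finite cost $n_0$. For every $A\ge1$,
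$$V(\omega)\le V((\omega-A)_+)+A\,J(\omega\wedge1).\tag{7}$$
Put $A=\log(8/\alpha)$, $\omega_1=(\omega-A)_+$ and $r=\inf\{t:\omega(t)>A\}\in(0,\infty]$. If $r>\alpha/4$, then $V(\omega_1)\le2L/\alpha$ and (7) finishes the proof. Assume $r\le\alpha/4$.

**Step 1: an event of constant probability.** Let $n=\lfloor(1+\alpha)n_0\rfloor$. Under $R_{\pi/2}$, Markov's inequality gives $\Pr(N\le n)\ge\alpha/2$, and the tail bound gives $\Pr(|\hat\mu-1/2|>r)\le\alpha/4$. Cover $[1/2-r,1/2+r]$ by at most $2/\alpha$ intervals of radius $\alpha r$ centered in it. For one center $y$, the function
$$p(\theta)=\Pr\nolimits_\theta\big(N\le n,\ |\hat\mu-y|\le\alpha r\big)$$
satisfies $p(\pi/2)\ge\alpha^2/8$. It is an integral of functions $p_H$ with $N_H\le n$, so Proposition 5.1 applies to it.

**Step 2: a majorant of the profile.** Let $I=[\pi/2-\alpha,\pi/2+\alpha]$. Since $r\le\alpha/4$, we have $y=m(\theta_y)$ for some $\theta_y\in I$. Also $m'\ge1/(2(1+\alpha))$ on $I$. Define
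$$g(\theta)=\log2-\log p(\theta)+L\,g_\alpha(\theta-\pi/2).$$
It has drift at most $v=n+L/\alpha$, and $g(\pi/2)\le B:=\log(16/\alpha^2)$. We claim that
$$g(\theta_y+x)\ge\omega_1(t),\qquad t=\frac{|x|}{2(1+\alpha)^2}.\tag{8}$$
This is immediate if $t<r$ or $\theta_y+x\notin I$. Otherwise
$$|m(\theta_y+x)-y|-\alpha r\ge(1+\alpha)t-\alpha t=t,$$
so the tail bound gives $p(\theta_y+x)\le2e^{-\omega(t)}$. This proves (8), using the tail guarantee only on $I\subset[0,\pi]$.

**Step 3: recentering.** Smooth $\omega_1$ as in (6) and put $Q(x)=\tilde\omega_1(|x|/(2(1+\alpha)^3))$. Then $Q\le g(\theta_y+\cdot)$ by (8). Let $h$ be the value function of $Q$ at rate $v$. By Lemma 2.2, $h\le g(\theta_y+\cdot)$ and $h$ is minimal at $0$. Thus
$$h(0)\le h(\pi/2-\theta_y)\le B.$$
The function $h-h(0)$ therefore dominates $(Q-B)_+$, vanishes at $0$, and has drift at most $v$. Lemma 2.2, (6) and scaling yield
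$$V((\omega-A-B)_+)\le(1+\alpha)^3v\le(1+\alpha)^4n_0+8L/\alpha.$$
Apply (7) with $A+B$ in place of $A$. ∎

### A.8 PROOF OF COROLLARY 5.4

*Items 1 and 2.* Put $L=\log(2/\delta)$. By Proposition 5.2, the profiles $L\mathbf 1\{t\ge\epsilon\}$ and $\min\{t^2/(2\epsilon^2),L\}$ have $V=L/(2\epsilon)$ and $V=\sqrt{2L}/(\pi\epsilon)$, respectively. For fixed $\alpha$, the remainder in Theorem 5.3 is $O(L+1/\epsilon)=o(V)$. Then let $\alpha\to0$.

*Item 3.* The requirement is vacuous when $(t/\epsilon)^a\le\log2$ and, after clipping, when $t>1$. It is therefore equivalent to the profile
$$\omega(t)=\min\big\{(\log2)^{1-2/a}(t/\epsilon)^2,\ (t/\epsilon)^a,\ \epsilon^{-a}\big\}.$$
This is concave in $t^2$, with $L=\epsilon^{-a}$ and $J(\omega\wedge1)=O(1/\epsilon)$.

- If $a<1$, then $J=O(1/\epsilon)$. The lower bound is the $\Omega(1/\epsilon)$ bound at constant confidence [Nayak and Wu, 1999], after truncating $N$ by Markov's inequality.
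- If $a=1$, then $J=\epsilon^{-1}\log(1/\epsilon)+O(1/\epsilon)$, and the remainder is negligible.
- If $a>1$, then $J=O(\epsilon^{-a})$. For the lower bound, use $\omega\wedge L'$ with $L'=(t_0/\epsilon)^a$. Its value is at least $L'/(\pi t_0)$, which dominates the remainder for a sufficiently small constant $t_0$.

*Item 4.* Sufficiency follows from the profile $w(\min\{t,1\}/\epsilon)$, which has $J\le J(w)/\epsilon$. For necessity, use $w(t/\epsilon)\wedge L$ with $L$ fixed and $\alpha=1/2$. The lower limit of $\epsilon$ times the cost is at least $J(w\wedge L)/(2\pi)-C_{1/2}J(w\wedge1)$. Let $L\to\infty$. ∎

### A.9 PROOF OF THEOREM 5.5

*Lower bounds.* A subgaussian estimator is unbiased. The Donsker–Varadhan inequality, applied to $\lambda(\hat\mu-m(\theta'))$, gives
$$D(\theta,\theta')\ge\sup_\lambda\Big[\lambda(m(\theta)-m(\theta'))-\frac{\lambda^2\epsilon^2}2\Big]=\frac{(m(\theta)-m(\theta'))^2}{2\epsilon^2}.\tag{9}$$
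Together with (1), this gives cost at least $\kappa/\epsilon^2$.

If the guarantee holds only for nonnegative amplitudes, take $\theta=\pi/2$ and $\tau\equiv t\downarrow0$. Use (9) on $[0,\pi]$ and $D\ge0$ elsewhere. Then
$$\mathbb E_{\pi/2}N\ge\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin^2s}{8\epsilon^2s^2}\,ds\ge\frac1{2\pi^2\epsilon^2}>\frac1{20\epsilon^2}.$$

For classical Bernoulli samples, the divergence between means $1/2$ and $1/2+t$ is $(2+o(1))t^2\,\mathbb EN$ by Wald's identity. So (9) gives the classical lower bound $1/(4\epsilon^2)$, which Hoeffding's lemma attains up to rounding.

*Upper bound.* Fix $\alpha$ and let $\epsilon$ be small. Constants may depend on $\alpha$. The function $Q_z$ is $4v$-Lipschitz, and $\mathbb EQ_z(X_\tau)\le v\,\mathbb E\tau$ by the definition of $\kappa$. Thus Proposition 4.1 applies uniformly in $z$. We analyze Algorithm 1 conditionally on an arbitrary real $\Theta$, with $\mu=m(\Theta)$.

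**Step 1: the tail of $Y$.** Let $\xi_1,\xi_2$ be the first two measurement errors. Their second moments are $O(\epsilon^4)$, so each exceeds $\gamma$ in absolute value with probability $O(\epsilon)$. Hence classical samples are used with probability $O(\epsilon)$.

Suppose $|m(z)-\mu|>2\gamma+t$ with $t\ge0$. This requires $|\xi_1|>\gamma$. If $z$ is accepted, then $z+\xi_2$ is within $3\gamma$ of $\Theta$ modulo $2\pi$, so $Q_z(\xi_2)\ge t^2/(2\epsilon^2)$. Given the first measurement, this has probability at most $Ce^{-t^2/2\epsilon^2}$. Adding Hoeffding's bound for the classical branch gives
$$\Pr(|Y-\mu|>2\gamma+t\mid\Theta)\le C\epsilon\,e^{-t^2/2\epsilon^2}.\tag{10}$$

**Step 2: removing the bias.** By (10), $b(\Theta)=\mathbb E[Y\mid\Theta]-m(\Theta)$ satisfies $\|b\|_\infty\le2\gamma+O(\epsilon^2)\le3\gamma$. The classical branch is unbiased, so
$$b(\Theta)=\sum_z\Pr(z\mid\Theta)\Pr(\text{accept}\mid z,\Theta)\,(m(z)-m(\Theta)).$$
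By Appendix A.1, this is a real trigonometric polynomial of degree at most some $d=O(\epsilon^{-2})$.

For the third measurement, choose a plain window with $\mathbb E|\xi_3|\le1/(2d)$. It costs $O(d)$ queries. The operator $\mathcal Ag=\mathbb Eg(\cdot-\xi_3)$ preserves the real trigonometric polynomials of degree at most $d$. On this space, Bernstein's inequality $\|g'\|_\infty\le d\|g\|_\infty$ gives $\|I-\mathcal A\|\le1/2$.

Define $\tilde b=\mathcal A^{-1}b$. Then $\|\tilde b\|_\infty\le6\gamma$, and the output of Algorithm 1 is exactly unbiased. Its expected number of queries is at most
$$(1+3\alpha)v+O(\epsilon^{-1})+O(\epsilon^{-7/4}).$$

**Step 3: the moment generating function.** Let $Z=\zeta/\epsilon$. Then $\mathbb EZ=0$, and (10) gives $\Pr(|Z|>8\epsilon^{1/4}+t)\le C\epsilon e^{-t^2/2}$. Consequently,
$$s:=\mathbb E\big[Z^2e^{Z^2/(2(1+\alpha))}\big]\to0\qquad(\epsilon\to0),$$
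uniformly over oracles. Use $e^u\le1+u+u^2e^{|u|}/2$ and $|\lambda Z|\le(1+\alpha)\lambda^2/2+Z^2/(2(1+\alpha))$ to get
$$\mathbb Ee^{\lambda Z}\le1+\frac{s\lambda^2}2e^{(1+\alpha)\lambda^2/2}\le e^{(1+\alpha+s)\lambda^2/2}.$$
For small $\epsilon$, the error is therefore $\sqrt{1+2\alpha}\,\epsilon$-subgaussian. Rescaling $\epsilon$ gives $\limsup_{\epsilon\to0}\epsilon^2N_{\rm sg}(\epsilon)\le(1+2\alpha)(1+3\alpha)\kappa$. Let $\alpha\to0$. ∎

### A.10 PROOF OF COROLLARY 5.6

Put $\ell=\log(1/\delta)$. In stage $s$, use Proposition 4.2 with $\alpha=1/2$ and
$$\omega_s(t)=2\ell\min\Big\{\frac{t^2}{M\eta^2\epsilon_s^2},1\Big\},\qquad v_s=\frac{\sqrt{2C_{1/2}}+2\ell/\sqrt M}{\eta\epsilon_s}\ge V(\omega_s).$$
Pad the stage to at least $1/(\eta\epsilon_s)$ rounds. Since $e^u\le1+ue^u$, its error $\zeta_s$ satisfies $\mathbb E[e^{\omega_s(|\zeta_s|)}\mid\text{past}]\le1+\ell/M$.

Summing over completed stages, we obtain $\mathbb E\exp(\sum_s\omega_s(|\zeta_s|))\le e^\ell$. With probability at least $1-\delta$, the sum is below $2\ell$. On this event no term is truncated, so $\sum_s\zeta_s^2/\epsilon_s^2<\eta^2M$.

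The proof of Hikima et al. [2024, Lemma C.2] gives the deterministic inequality
$$|\mu(x)-\tilde\mu_s(x)|\le\Big(\sqrt\rho S+\big(\textstyle\sum_{i\le s}\zeta_i^2/\epsilon_i^2\big)^{1/2}\Big)\tilde\sigma_s(x).$$
The right side is at most $\beta\tilde\sigma_s(x)$. By optimism, each round of stage $s$ has regret at most $2\beta\epsilon_s$. As $\eta\epsilon_s$ is bounded, the stage lasts $O((1+\ell/\sqrt M)/(\eta\epsilon_s))$ rounds. Sum over at most $M$ stages. ∎
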